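# Learning Convex Semialgebraic Sets from Gaussian Distributions with Higher-Order PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an algorithm that learns any convex set in $\mathbb R^n$ described by $k$ polynomial inequalities of degree at most $d$, from noiseless examples drawn from an unknown Gaussian. It reaches error $\epsilon$ in time $F\cdot n^{O(d)}$, where $F=\exp((kd/\epsilon)^{O(d)})$. The exponent of $n$ depends on neither $k$ nor $\epsilon$. For an intersection of $k\ge3$ ellipsoids the time is**

$$\mathrm{poly}(n)\cdot\exp\big(((\log k)/\epsilon)^{O(1)}\big).$$

**Guarantees of this form were known for linear inequalities. Without convexity they are impossible for statistical query algorithms, already when $d=2$. The algorithm uses $F\cdot n^d\log^{d+1}n$ labels, and order $n^d$ labels are necessary for $d,k\ge2$ and small constant error. If the target is an arbitrary convex set, the algorithm comes within $\epsilon$ of the best classifier built from $k$ inequalities of degree $d$. Its hypothesis need not be convex. The proof extends the monotonicity of Gaussian variance under convex restrictions from linear functions to a class of polynomials.**

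***Index Terms*—Convex sets; ellipsoids; polynomial threshold functions; Gaussians; PCA; fixed-parameter learning.**

## I. Introduction

Suppose that points are drawn from a Gaussian in $\mathbb R^n$ and labeled by membership in an unknown convex set $K$. In general, learning $K$ takes $2^{\Omega(\sqrt n)}$ examples [KOS08]. Vempala [Vem10] showed that if $K$ depends on only $k$ linear functions, it can be learned in time polynomial in $n$ times a function of $k$ and the error $\epsilon$. The reason is that a convex restriction lowers the variance of a Gaussian along every direction that matters. Principal Component Analysis (PCA) therefore finds those directions.

Many simple convex sets have no such low-dimensional structure. A single ellipsoid depends on all $n$ directions, as does the feasible region of a typical quadratically constrained program. These sets depend instead on a few *polynomials*. We ask whether convexity still makes them easy to learn.

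The obvious attempt is to apply PCA to the vector of low-degree monomials. That vector is far from Gaussian, and the variance principle fails for it. For example, conditioning a standard Gaussian on $x_1\ge10$ raises the variance of $x_1^2$ from 2 to nearly 4. Worse, the polynomials that describe $K$ may share factors or depend on each other in other ways.

We show that these obstacles can be overcome with no assumption on the polynomials beyond their degree. The Gaussian moments of $K$ up to order $2d$ are enough to find the relevant features of degree at most $d$.

### A. Results

Say that a set has *complexity $(k,d)$* if it is a Boolean combination of $k$ sets $\{p_i\le0\}$, where each $p_i$ is a polynomial of degree at most $d$. An example is a pair $(x,\ell)$, with $x$ drawn from an unknown Gaussian and $\ell\in\{0,1\}$. The error of a classifier $g$ is $\mathrm{err}(g)=\Pr(g(x)\ne\ell)$.

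Throughout, $n\ge3$ and $0<\epsilon\le1/2$. Running times count arithmetic operations. The algorithm succeeds with probability at least $2/3$, which repetition and validation can amplify.

**Theorem 1.1.** *Let the labels be given by a convex set $K\subseteq\mathbb R^n$ of complexity $(k,d)$. A classifier with error at most $\epsilon$ can be found using*

$$N=F\cdot n^d\log^{d+1}n$$

*labeled examples, $O(n^2N)$ unlabeled examples and time $F\cdot n^{O(d)}$, where $F=\exp((kd/\epsilon)^{O(d)})$. The constants in $O(\cdot)$ are absolute.*

Only $K$ has to be convex here. If the individual constraints are convex too, the dependence on their number becomes quasi-polynomial.

**Theorem 1.2.** *For each $d$ there is a constant $c_d$ with the following property. Let the labels be given by $K=\{p_1\le0,\ldots,p_k\le0\}$, where $k\ge3$ and the $p_i$ are convex polynomials of degree at most $d$. Then Theorem 1.1 holds with*

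$$F=\exp\big(((\log k)/\epsilon)^{c_d}\big).$$

Thus, for constant $\epsilon$, an intersection of $2^{(\log n)^{c}}$ ellipsoids can be learned in polynomial time, where $c>0$ is an absolute constant.

Theorem 1.1 is a special case of a guarantee that needs no algebraic description of the target.

**Theorem 1.3.** *Let the labels be given by any convex set. More generally, let $f(x)=\Pr(\ell=1\mid x)$ be any logconcave function. With the resources of Theorem 1.1, one can find a classifier whose error exceeds that of the best set of complexity $(k,d)$ by at most $\epsilon$.*

The dependence of the number of labels on $n$ is optimal up to logarithms.

**Proposition 1.4.** *For every $d\ge2$ there is $\epsilon_d>0$ such that learning convex sets of complexity $(2,d)$ to error $\epsilon_d$ under the standard Gaussian requires $\Omega_d(n^d)$ labeled examples.*

The main new ingredient is Lemma 4.2. Call a polynomial *regular* if its coefficient tensor has small operator norm in every flattening. The lemma says that a regular polynomial behaves like one more Gaussian coordinate. If a convex restriction preserves its first two moments, then the convex set has almost no Hermite coefficient of bounded degree that contains it as a factor.

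## II. Related work

For $d=1$, the dimension reduction of [Vem10] has been made robust [DKS18] and extended to other functions of a few linear forms [VX11], [DIKZ25]. Those algorithms look for a subspace of $\mathbb R^n$, and for an ellipsoid there is none to find. Our bounds for $d=1$ have a worse dependence on $k$ and $\epsilon$ than those of [Vem10]. The case $d\ge2$ is the point of this paper.

The general method for nonlinear concepts is polynomial regression [KOS08]. A set of complexity $(k,d)$ has Gaussian surface area $O(kd)$ [Kan11], and the recent analysis of [PSW26] then gives time $n^{\tilde O(k^2d^2/\epsilon^2)}$. Diakonikolas, Kane, Ma, Ren and Tran [DKM+26] study intersections of $k$ arbitrary quadratic constraints. They prove that statistical query algorithms for this class need tolerance $n^{-\Omega(k)}$ or $2^{n^{\Omega(1)}}$ queries, even for constant error. So convexity is essential to Theorem 1.1 in that model. Likewise, with arbitrary labels, competing with a single halfspace has statistical query complexity $n^{\Omega(1/\epsilon^2)}$ [DKPZ21]. We know of no earlier algorithm for intersections of ellipsoids whose exponent of $n$ is independent of both $k$ and $\epsilon$.

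Fu, Wang, Nichani and Lee [FWNL25] learn polynomials of a few quadratic features through second-order information about those features. They assume that the features have small operator norm and that the outer function has a nondegenerate expected Hessian. We assume neither. Convexity supplies the nondegeneracy, and the algorithm handles irregular features.

Several of our tools come from earlier work. Regularity is the condition in the fourth moment theorem [NP05] and is called eigenregularity in [DS14]. The smallness of the Hessian of a regular polynomial appears in [NPR09]. A variance inequality for quadratic forms under *symmetric* convex restrictions is behind the (B)-theorem [CFM04]. Lemma 4.3 is a decomposition by duality in the style of [Gow10]. Estimating the derivatives of a smoothed function from queries follows [DMN19], [DKK+24]. The outer loop is the boosting scheme of [TTV09], with the stopping rule of [GHK+23].

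## III. Algorithm

We describe the algorithm for the standard Gaussian $\gamma$. Section IV-E removes this assumption.

We write $|\cdot|$ for the Euclidean norm of a tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_t$ for the $L^t(\gamma)$ norm. Let $\mathrm{Sym}^j$ be the space of symmetric tensors of order $j$ over $\mathbb R^n$. With $x,z$ independent samples from $\gamma$, define

$$He_m(x)=\mathbb E_z(x+\mathrm iz)^{\otimes m},\qquad T_mg=\mathbb E[g(x)He_m(x)],\qquad Pg(x)=\mathbb E_z\,g\Big(\frac{x+\sqrt3z}{2}\Big).$$

These are the Hermite tensor, the Hermite coefficients of $g$, and a smoothing of $g$.

The algorithm maintains a predictor $h:\mathbb R^n\to[0,1]$. For $1\le j\le d$ it estimates

$$b_j=T_jf,\qquad B_j=T_{2j}f,\qquad R_j=\mathbb E[\nabla^jPh\otimes\nabla^jPh].$$

We view $B_j$ and $R_j$ as symmetric operators on $\mathrm{Sym}^j$. The first two quantities are averages over labeled examples. The third needs only evaluations of $h$.

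Given an integer $D\ge2d$ and a large absolute constant $C_1$, set

$$\sigma=(kD/\epsilon)^{-C_1dD},\qquad \tau=\sigma^{(9D)^d},\qquad \kappa=\tau^{2D},\qquad \beta=\kappa^2/8.$$

None of these depends on $n$.

> **Spectral-Products**
>
> Input: labeled examples and parameters $k,d,D,\epsilon$.
>
> Output: a classifier $\chi$.
>
> 1) (*PCA of the data*) For each $j\le d$, estimate $b_j$ within $\tau$ in norm and $B_j$ within $\tau$ in operator norm. Let $Y_j$ be spanned by $\hat b_j$ and the eigenvectors of $\hat B_j$ whose eigenvalues have magnitude at least $2\tau$. Set $h=0$.
>
> 2) (*PCA of the predictor*) Estimate each $R_j$ within $\tau$ in operator norm. Let $Z_j$ be spanned by $Y_j$ and the eigenvectors of $\hat R_j$ whose eigenvalues have magnitude at least $2\tau$. Choose an orthonormal basis of each $Z_j$.
>
> 3) (*Form tests*) A *word* is a tensor product of these basis tensors, possibly empty, of total order $m\le D$. For each word $w$, construct $\phi_w$ with $\|\phi_w-\langle w,He_m\rangle/\sqrt{D!}\|_2\le2\beta$. The tests are the functions $\phi_w$ and $\chi=\mathbf 1[h>1/2]$.
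>
> 4) (*Update*) Estimate $\mathbb E[(\ell-h)\phi]$ within $\beta$ for every test $\phi$. If all estimates have magnitude below $4\beta$, output $\chi$. Otherwise take a test that fails this condition, and add $\pm(\beta/2)\phi$ to $h$, with the sign of its estimate. Clip $h$ to $[0,1]$ and return to Step 2.

Words of order $m$ are stored as products and never expanded into $n^m$ entries. For $d=1$, Step 1 computes the first and second moments of the positive examples, as in [Vem10].

## IV. Analysis

Let $\rho=f-h$ be the residual. We will show that if $\rho$ correlates with a set of complexity $(k,d)$, then it correlates with a word.

By the chain rule, $\rho$ first correlates with some product of tensors of order at most $d$. These tensors are unknown. We split each of them into a part in $Z_j$, a combination of products of lower order, and a regular part that is nearly orthogonal to $Z_j$. The regular part is irrelevant to $h$ by Step 2. It is irrelevant to $f$ by Step 1 and *convexity*. We discard it and repeat with the lower orders. After $d$ stages, every factor is known to the algorithm.

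We use $C$ for absolute constants. The notation $X\lesssim Y$ means $X\le D^{CD}Y$. We take $C_1$ so large that every factor hidden in this notation is at most $1/(2\sigma)$.

### A. Preliminaries

For a tensor $w$ of order $m$, put $I(w)=\langle w,He_m\rangle$, and let $w_a$ be the slice of $w$ with first index $a$. We use the following standard facts about Hermite expansions [Jan97]:

$$\mathbb E[gg']=\sum_m\frac{\langle T_mg,T_mg'\rangle}{m!},\qquad |T_mg|\le\sqrt{m!}\,\|g\|_2,\qquad \|I(w)\|_2\le\sqrt{m!}\,|w|,$$

$$T_mPg=2^{-m}T_mg,\qquad \nabla^jPg(x)=3^{-j/2}\,\mathbb E_z\Big[g\Big(\frac{x+\sqrt3z}{2}\Big)He_j(z)\Big].\tag{1}$$

If $g$ is smooth and its derivatives have polynomial growth, then $T_mg=\mathbb E\nabla^mg$. Hence, for $m\ge1$,

$$\mathbb E[g\,I(w)]=\sum_a\mathbb E[\partial_ag\;I(w_a)].\tag{2}$$

For $s\in\mathrm{Sym}^j$ and $w\in\mathrm{Sym}^l$, let $s\otimes_rw$ denote their contraction over $r$ indices. The product formula is

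$$I(s)I(w)=\sum_{r\ge0}r!\binom jr\binom lr I(s\otimes_rw).\tag{3}$$

Write $W_{>D}(g)=\sum_{m>D}|T_mg|^2/m!$. If $g$ takes values in $\{0,1\}$ and $x,x'$ are standard Gaussians with correlation $1-\delta$, then

$$\Pr(g(x)\ne g(x'))=2\sum_m\big(1-(1-\delta)^m\big)\frac{|T_mg|^2}{m!}\ge W_{>1/\delta}(g).\tag{4}$$

The other known results that we need are collected here.

**Lemma 4.1.**

(a) (Hypercontractivity [Jan97].) *If $p$ is a scalar- or tensor-valued polynomial of degree at most $d$ and $t\ge2$, then $\|p\|_t\le t^{d/2}\|p\|_2$.*

(b) [CW01] *If $p$ is a real polynomial of degree at most $d$ with $\|p\|_2=1$, then $\gamma(|p|\le\theta)\le Cd\,\theta^{1/d}$.*

(c) [BL76] *If $u$ is logconcave and $\nu$ is the probability measure proportional to $u\gamma$, then $\mathrm{Var}_\nu(g)\le\mathbb E_\nu|\nabla g|^2$. In particular, the covariance matrix of $\nu$ is at most the identity.*

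(d) [Kan11] *If $\deg p\le d$ and $x,x'$ have correlation $1-\delta$, then $p(x)$ and $p(x')$ have different signs with probability at most $Cd\sqrt\delta$.*

(e) [Naz03], [CCK17] *If $M$ is a maximum of at most $k$ affine functions with unit gradients, then $\gamma(|M|\le t)\le2t(\sqrt{2\log k}+2)$.*

(f) [Tro16] *If $S_i$ are independent, centered, symmetric $q\times q$ random matrices, then*

$$\mathbb E\Big\|\sum S_i\Big\|\le C\sqrt{\log(2q)}\,\Big\|\sum\mathbb ES_i^2\Big\|^{1/2}+C\log(2q)\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$

The last assertion of (c) is the qualitative form of the monotonicity lemma in [Vem10].

### B. Convex restrictions and regular polynomials

For $s\in\mathrm{Sym}^j$, let $\mathrm{reg}(s)$ be the largest operator norm of a flattening of $s$ into a matrix with $r$ row indices and $j-r$ column indices, where $1\le r<j$. Equivalently, it is the maximum of $\langle s,\alpha\otimes\alpha'\rangle$ over unit tensors $\alpha\in\mathrm{Sym}^r$ and $\alpha'\in\mathrm{Sym}^{j-r}$. For $j=1$ set $\mathrm{reg}(s)=0$. Then

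$$|s\otimes_rw|\le\mathrm{reg}(s)\,|w|\qquad(1\le r<j).\tag{5}$$

**Lemma 4.2.** *Let $f:\mathbb R^n\to[0,1]$ be logconcave. Let $s\in\mathrm{Sym}^j$, with $|s|\le1$ and $1\le j\le D/2$. Suppose that*

$$\mathrm{reg}(s)\le\delta,\qquad|\langle T_jf,s\rangle|\le\delta,\qquad|\langle T_{2j}f,s\otimes s\rangle|\le\delta.$$

*Then for every $j\le m\le D$ and every tensor $w$ of order $m-j$ with $|w|\le1$,*

$$|\langle T_mf,s\otimes w\rangle|\lesssim\delta^{1/4}.$$

The proof differentiates $\log Pf$ twice along the gradient field of $I(s)$. Regularity makes the flow lines of this field almost straight, so logconcavity applies along them.

*Proof.* We may assume that $\delta\le1$, that $\mathbb Ef>0$, and that $w$ is symmetric.

*Smoothing.* Let $u=Pf$ and $V=-\log u$. Formula (1) for the first two derivatives, with Cauchy–Schwarz, gives

$$|\nabla u|^2\le u/3,\qquad\nabla^2V(x)=(\mathrm{Id}-\Sigma_x)/3.$$

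Here $\Sigma_x$ is the covariance of $z$ under the probability measure proportional to $f((x+\sqrt3z)/2)\,\gamma(dz)$. By Lemma 4.1(c),

$$0\preceq\nabla^2V\preceq\mathrm{Id}/3.\tag{6}$$

In particular $u$ is logconcave, and all functions below have polynomial growth.

*The vector field.* Define $v$ by $v_a=I(s_a)$, so that $v=\nabla I(s)/j$ and $\mathbb E|v|^2\lesssim1$. Put $\psi=v\cdot\nabla u$.

By (3), the difference $v_aI(w)-I(s_a\otimes w)$ is a combination of the terms $I(s_a\otimes_rw)$ with $1\le r<j$. By (5), $\sum_a|s_a\otimes_rw|^2\le\delta^2$. Using (2) and $|\nabla u|\le1$, we obtain

$$\big|\langle T_mu,s\otimes w\rangle-\mathbb E[\psi\,I(w)]\big|\lesssim\delta.\tag{7}$$

It therefore suffices to prove that $\mathbb E\psi^2\lesssim\delta^{1/2}$.

The Jacobian $\nabla v$ is zero if $j=1$. Otherwise it is the symmetric matrix with entries $(j-1)I(s_{ab})$. By (3), the entries of $(\nabla v)^2$ are combinations of $I(\cdot)$ applied to slices of the tensors $s\otimes_rs$ with $1\le r<j$. Each of these tensors has norm at most $\delta$. Hence

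$$\mathbb E\|\nabla v\|^4\le\mathbb E|(\nabla v)^2|^2\lesssim\delta^2.\tag{8}$$

*The second derivative along $v$.* Set

$$g=v\cdot\nabla V,\qquad J=\mathbb E[ug^2],\qquad A=\mathbb E[u\,v^T\nabla^2V\,v].$$

Both $J$ and $A$ are finite. Since $\nabla^2u=u(\nabla V\nabla V^T-\nabla^2V)$, identity (2) gives

$$\mathbb E[\psi\,I(s)]=\mathbb E[v\cdot\nabla\psi]=J-A+\mathbb E[\nabla u\cdot(\nabla v)v].$$

The left side has magnitude $\lesssim\delta$, by (7) with $w=s$ and the hypothesis on $T_{2j}f$. The last term has magnitude $\lesssim\delta^{1/2}$, by (8). Thus

$$|J-A|\lesssim\delta^{1/2}.\tag{9}$$

*The Poincaré inequality.* Let $\mu=\mathbb Eu$. By (2), $\mathbb E[ug]=-\mathbb E\psi=-\lambda$, where $\lambda=\mathbb E[uI(s)]$ satisfies $|\lambda|\le\delta$. As $0\le u\le1$, Hölder's inequality also gives $|\lambda|\le\mu^{3/4}\|I(s)\|_4$. Therefore

$$\lambda^2/\mu\le|\lambda|^{2/3}\|I(s)\|_4^{4/3}\lesssim\delta^{2/3}.$$

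Apply Lemma 4.1(c) to $g$ and the measure $u\gamma/\mu$. We have $\nabla g=\nabla^2V\,v+(\nabla v)\nabla V$. By (6), $|\nabla^2V\,v|^2\le\frac13v^T\nabla^2V\,v$, and we know that $u|\nabla V|^2\le1/3$. Hence

$$J-\lambda^2/\mu\le\mathbb E[u|\nabla g|^2]\le\tfrac23A+\tfrac23\mathbb E\|\nabla v\|^2.$$

Combining this with (8) and (9) gives $J/3\lesssim\delta^{1/2}$. Finally, $\mathbb E\psi^2=\mathbb E[u^2g^2]\le J$. Now (7) and $T_mf=2^mT_mu$ prove the lemma. ∎

### C. The spectral subspaces suffice

We first split an arbitrary tensor. It is important that both pieces have norm at most 1.

**Lemma 4.3.** *Let $Z\subseteq\mathrm{Sym}^j$ be a subspace with orthogonal projection $\Pi$, and let $\delta>0$. Let $\mathcal A$ consist of the unit ball of $Z$ and the symmetrizations of all $\alpha\otimes\alpha'$, where $\alpha,\alpha'$ are symmetric tensors of norm at most 1 whose orders are positive and sum to $j$. Every $r\in\mathrm{Sym}^j$ with $|r|\le1$ can be written as $r=s+y$, with*

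$$|s|,|y|\le1,\qquad|\Pi s|\le\delta,\qquad\mathrm{reg}(s)\le\delta,\qquad\delta y\in\mathrm{conv}\,\mathcal A.$$

*Proof.* The polar set $\mathcal A^\circ$ satisfies $\delta\mathcal A^\circ=\{s:|\Pi s|\le\delta,\ \mathrm{reg}(s)\le\delta\}$. Let $s$ be the point of this closed convex set nearest to $r$, and let $y=r-s$. Then $\langle y,s'\rangle\le\langle y,s\rangle$ for all $s'\in\delta\mathcal A^\circ$.

Taking $s'=0$ gives $\langle y,s\rangle\ge0$, so $|s|^2+|y|^2\le1$. It follows that $\langle y,s'\rangle\le1$ for all $s'\in\delta\mathcal A^\circ$. Since $\mathcal A$ is compact and contains 0, the bipolar theorem gives $\delta y\in\mathrm{conv}\,\mathcal A$. ∎

For a function $\rho$ and an integer $m$, let $\Lambda(m)$ be the supremum of

$$|\langle T_m\rho,\ r_1\otimes\cdots\otimes r_q\rangle|\tag{10}$$

over all $q$ and all symmetric tensors $r_i$ of norm at most 1 whose orders lie in $\{1,\ldots,d\}$ and sum to $m$. For $m=0$ the product is empty.

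**Lemma 4.4.** *Let $g$ be the indicator of a set of complexity $(k,d)$, with $W_{>D}(g)\le\epsilon^2$. If $|\rho|\le1$ and $|\mathbb E[\rho g]|\ge3\epsilon$, then $\Lambda(m)\ge\sigma$ for some $m\le D$.*

*Proof.* Write $g=G(p_1,\ldots,p_k)$, where $G$ depends only on signs. Discard zero polynomials and normalize $\|p_i\|_2=1$. Define

$$\Psi(t)=\mathbb E\,G(t+\theta\xi),\qquad\theta=\big(\epsilon^2/(Ckd)\big)^d,$$

where $\xi$ is a standard Gaussian in $\mathbb R^k$. Every partial derivative of $\Psi$ of order $q$ is bounded by $\sqrt{q!}\,\theta^{-q}$. By Lemma 4.1(b), the function $\tilde g=\Psi(p_1,\ldots,p_k)$ satisfies

$$\|g-\tilde g\|_2^2\le\sum_i\Pr(|p_i(x)|\le\theta|\xi_i|)\le\epsilon^2.$$

Truncating the expansion of $\mathbb E[\rho g]$ at degree $D$ costs at most $\epsilon$. Replacing $g$ by $\tilde g$ costs at most another $\epsilon$. Since $\sum1/m!<3$, some $m\le D$ has

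$$|\langle T_m\rho,\mathbb E\nabla^m\tilde g\rangle|\ge\epsilon/3.$$

By the chain rule, $\nabla^m\tilde g$ is a sum of at most $(Dk)^D$ terms. Up to a permutation of indices, each is a partial derivative of $\Psi$ times a product $\bigotimes_t\nabla^{j_t}p_{i_t}$, with $1\le j_t\le d$ and $\sum j_t=m$.

We have $\|\nabla^jp_i\|_2\le d^{d/2}$. So, by Hölder's inequality and Lemma 4.1(a), the expected product of the norms of these factors is at most $D^{dD}$. Therefore

$$\epsilon/3\le\Lambda(m)\cdot(Dk)^D\sqrt{D!}\,\theta^{-D}D^{dD},$$

which gives $\Lambda(m)\ge\sigma$ when $C_1$ is large. ∎

The next lemma replaces the unknown factors by known ones.

**Lemma 4.5.** *Suppose that $f$ is logconcave and that the estimates in Steps 1 and 2 have the stated accuracy. Then $\dim Z_j\le\tau^{-3}$. If $\rho=f-h$ has $\Lambda(m)\ge\sigma$ for some $m\le D$, then some word $w$ satisfies $|\mathbb E[\rho I(w)]|\ge\kappa$.*

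*Proof.* We have $|b_j|^2\le j!$ and $|B_j|^2\le(2j)!$. By (1), the positive semidefinite operator $R_j$ has trace at most $j!$. Weyl's inequality gives

$$\dim Z_j\le1+(2j)!/\tau^2+j!/\tau\le\tau^{-3}.$$

Let $\Pi_j$ be the projection onto $Z_j$. Fix $\delta$ with $\tau\le\delta<1$. Suppose that $s\in\mathrm{Sym}^j$ has $|s|\le1$, $|\Pi_js|\le\delta$ and $\mathrm{reg}(s)\le\delta$. By the definition of $Z_j$,

$$|\langle b_j,s\rangle|\le|\hat b_j|\delta+\tau\lesssim\delta,\qquad|\langle s,B_js\rangle|\le\|\hat B_j\|\delta^2+3\tau\lesssim\delta,$$

and likewise $\langle s,R_js\rangle\lesssim\delta$.

Let $w$ be any tensor of order $m-j$ with $|w|\le1$. Lemma 4.2 bounds $\langle T_mf,s\otimes w\rangle$. For the predictor,

$$2^{-m}|\langle T_mh,s\otimes w\rangle|=\big|\mathbb E[\langle s,\nabla^jPh\rangle I(w)]\big|\le\langle s,R_js\rangle^{1/2}\|I(w)\|_2\lesssim\delta^{1/2}.$$

Together these give

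$$|\langle T_m\rho,s\otimes w\rangle|\lesssim\delta^{1/4}.\tag{11}$$

For $0\le j\le d$, let $\Lambda_j$ be the supremum in (10) restricted to products in which every factor of order $l>j$ lies in $Z_l$. Thus $\Lambda_d=\Lambda(m)$. We claim that, for $j\ge1$,

$$\Lambda_j\le\frac{\delta^{1/4}}{2\sigma}+\delta^{-D}\Lambda_{j-1}.\tag{12}$$

Take a product allowed in $\Lambda_j$. Split each factor of order exactly $j$ as $r_i=s_i+y_i$, using Lemma 4.3 with $Z=Z_j$. Replace these factors by the $y_i$, one at a time. There are at most $D$ replacements, and all other factors always have norm at most 1. By (11) and the symmetry of $T_m\rho$, the total change is at most $\delta^{1/4}/(2\sigma)$.

Now expand each $y_i$ as $\delta^{-1}$ times a convex combination of elements of $\mathcal A$. Symmetrizations can be dropped because $T_m\rho$ is symmetric. Each resulting product is allowed in $\Lambda_{j-1}$. This proves (12).

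Put $\sigma_j=\sigma^{(9D)^{d-j}}$, so that $\sigma_d=\sigma$ and $\sigma_0=\tau$. Suppose that $\Lambda_j\ge\sigma_j$ for some $j\ge1$, and take $\delta=\sigma_j^8\ge\tau$. The first term in (12) is at most $\sigma_j/2$. Therefore

$$\Lambda_{j-1}\ge\sigma_j^{8D+1}/2\ge\sigma_{j-1}.$$

By induction, $\Lambda_0\ge\tau$.

Finally, expand the at most $D$ factors in the chosen bases. Each factor has coefficients of $\ell_1$ norm at most $\tau^{-3/2}$. So some word $w$ has $|\langle T_m\rho,w\rangle|\ge\tau^{1+3D/2}\ge\kappa$. ∎

**Theorem 4.6.** *Let $x\sim\gamma$, let $f$ be logconcave, and let $D\ge2d$. With probability at least $0.9$, the output of Spectral-Products satisfies*

$$\mathrm{err}(\chi)\le\mathrm{err}(g)+8\epsilon$$

*for every indicator $g$ of a set of complexity $(k,d)$ with $W_{>D}(g)\le\epsilon^2$. The algorithm uses $F\cdot n^d\log^{d+1}n$ labeled examples and time $F\cdot n^{O(d)}$, where $F=(k/\epsilon)^{(CD)^{d+4}}$.*

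*Proof.* Assume first that all approximations have the stated accuracy.

*Termination.* Every test has $\|\phi\|_2\le2$. A test used in an update has true correlation at least $3\beta$ in magnitude, with the sign of its estimate. Clipping cannot move $h$ away from $f$. So each update lowers $\|f-h\|_2^2$ by at least $3\beta^2-\beta^2$, and there are at most $1/(2\beta^2)$ updates.

*Correctness.* At termination, every test has $|\mathbb E[\rho\phi]|<5\beta$. Suppose that some $g$ as in the statement had $|\mathbb E[\rho g]|\ge3\epsilon$. Lemmas 4.4 and 4.5 would give a word with

$$|\mathbb E[\rho\phi_w]|\ge\kappa/\sqrt{D!}-2\beta\ge6\beta,$$

a contradiction. Thus $|\mathbb E[\rho g]|<3\epsilon$, and also $|\mathbb E[\rho\chi]|<\epsilon$. Now

$$\mathrm{err}(\chi)-\mathrm{err}(g)=\mathbb E[(\chi-g)(1-2h)]-2\,\mathbb E[(\chi-g)\rho].$$

The first term is nonpositive by the definition of $\chi$. The second is at most $8\epsilon$.

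*Implementation.* There are $\mathrm{poly}(1/\kappa)$ rounds, and at most $\kappa^{-2}$ words in each. We abort if these bounds fail. Each round uses fresh randomness. By Markov's inequality and a union bound, it suffices to make every expected error at most $\kappa^C$ for a large constant $C$.

For Step 1, use sample averages of $\ell\,He_j(x)$ and $\ell\,He_{2j}(x)$ over $N$ examples. Since $\mathbb E|He_j|^2\le j!\,n^j$, we have $\mathbb E|\hat b_j-b_j|^2\le j!\,n^j/N$.

View $He_{2j}(x)$ as an $n^j\times n^j$ matrix. For a unit tensor $r$, summing over the standard basis tensors $e$ of order $j$ gives

$$\mathbb E|He_{2j}(x)r|^2=\sum_e\|I(r\otimes e)\|_2^2\le(2j)!\,n^j.$$

Lemma 4.1(a) with $t=\log N$ shows that the maximum of $|He_{2j}(x_i)|$ over the sample has root mean square $\lesssim n^j\log^jN$. By Lemma 4.1(f),

$$\mathbb E\|\hat B_j-B_j\|\lesssim\sqrt{\frac{n^d\log n}{N}}+\frac{n^d\log n\,\log^dN}{N}.$$

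So $N=\mathrm{poly}(1/\kappa)\,n^d\log^{d+1}n$ suffices.

For Step 2, formula (1) gives, with $x,z,z'$ independent,

$$R_j=3^{-j}\,\mathbb E\Big[h\Big(\frac{x+\sqrt3z}2\Big)h\Big(\frac{x+\sqrt3z'}2\Big)He_j(z)\otimes He_j(z')\Big].$$

The integrand has second moment at most $(j!\,n^j)^2$. A symmetrized average over $\mathrm{poly}(1/\kappa)\,n^{2d}$ simulated triples suffices.

For Step 3, let $w=r_1\otimes\cdots\otimes r_q$, where $r_t$ has order $j_t$. Then

$$I(w)(x)=\mathbb E_z\,\mathrm{Re}\prod_t\langle r_t,(x+\mathrm iz)^{\otimes j_t}\rangle.$$

The product equals $\langle w,(x+\mathrm iz)^{\otimes m}\rangle$. Distinct monomials of a complex Gaussian are orthogonal, so its second absolute moment over $(x,z)$ is at most $2^mm!$. We define $\phi_w$ by replacing $\mathbb E_z$ with an average over $\mathrm{poly}(1/\kappa)$ stored samples and dividing by $\sqrt{D!}$. Each $\phi_w$, and hence $h$, can be evaluated in time $\mathrm{poly}(1/\kappa)\,n^d$.

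In Step 4, each quantity has variance at most 4. So $\mathrm{poly}(1/\kappa)$ labeled examples per round suffice.

All matrices have side length at most $n^d$. The total time is therefore $\mathrm{poly}(1/\kappa)\,n^{O(d)}$. Finally, $\log(1/\kappa)\le(CD)^{d+4}\log(k/\epsilon)$. ∎

### D. Many convex constraints

To prove Theorem 1.2, we show that $D$ can be polylogarithmic in $k$. At a small scale, an intersection of convex polynomial constraints looks like a polytope.

**Lemma 4.7.** *Let $K=\{p_1\le0,\ldots,p_k\le0\}$, where $k\ge3$ and the $p_i$ are convex polynomials of degree at most $d$. If $\gamma(K)\ge\epsilon$, then $W_{>D}(\mathbf 1_K)\le\epsilon^2$ for $D=((\log k)/\epsilon)^{O_d(1)}$.*

*Proof.* Discard constant polynomials and normalize $\|p_i\|_2=1$. Put $a=(\epsilon/(Cd))^d$. By Lemma 4.1(b), each set $S_i=\{p_i\le-2a\}$ has measure at least $\epsilon/2$.

Let $x=\sqrt{1-\delta}\,z+\sqrt\delta\,y$, with $z,y$ independent standard Gaussians. Write

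$$p_i(x)=p_i(z)+\sqrt\delta\,\nabla p_i(z)\cdot y+e_i.$$

For $s\in\mathrm{Sym}^j$, the definition of $He_j$ gives

$$I(s)(x)=\sum_l\binom jl(1-\delta)^{(j-l)/2}\delta^{l/2}\,\langle s,He_{j-l}(z)\otimes He_l(y)\rangle.$$

Applying this to each Hermite component of $p_i$ shows that $\|e_i\|_2=O_d(\delta)$.

Take $L=C_d\log^d(k/\epsilon)$, with $C_d$ large. By Lemma 4.1(a) and Gaussian concentration, the following hold for all $i$, except with probability $\epsilon^2/10$:

$$|e_i|\le\delta L,\qquad|\nabla p_i(z)\cdot y|\le L,\qquad\mathrm{dist}(z,S_i)\le L.$$

Assume that these bounds hold and that $2\sqrt\delta L<a$. A constraint with $p_i(z)<-a$ is then satisfied at $x$. If instead $p_i(z)\ge-a$, convexity of $p_i$ and the distance bound give $|\nabla p_i(z)|\ge a/L$. Define

$$M_z(y)=\max_{i:\ p_i(z)\ge-a,\ \nabla p_i(z)\ne0}\ \frac{p_i(z)+\sqrt\delta\,\nabla p_i(z)\cdot y}{\sqrt\delta\,|\nabla p_i(z)|},\qquad t=\frac{\sqrt\delta L^2}{a},$$

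with an empty maximum equal to $-\infty$. Under the bounds above, $M_z(y)<-t$ implies $x\in K$, and $M_z(y)>t$ implies $x\notin K$.

Let $y'$ have correlation $1-\delta$ with $y$, independently of $z$. Define $x'$ from $z$ and $y'$ in the same way as $x$. Then $x$ and $x'$ have correlation $1-\delta^2$. Since the affine functions in $M_z$ have unit gradients,

$$|M_z(y)-M_z(y')|\le\sqrt\delta L\le t$$

except with probability $\epsilon^2/10$.

Outside an event of probability $3\epsilon^2/10$, the points $x,x'$ can therefore have different labels only if $|M_z(y)|\le2t$. Conditioning on $z$ and using Lemma 4.1(e), this has probability $O(t\sqrt{\log k})$. Choose $\delta=(\epsilon^2a/(CL^3))^2$ and apply (4) with noise rate $\delta^2$. ∎

### E. Proof of Theorems 1.1–1.3

First suppose that the Gaussian is standard. By Lemma 4.1(d), a union bound and (4), every set of complexity $(k,d)$ has $W_{>D}\le\epsilon^2$ for $D=O(k^2d^2/\epsilon^4)$. Theorem 4.6, with $\epsilon$ rescaled, gives Theorem 1.3. Taking $g=\mathbf 1_K$ gives Theorem 1.1.

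For Theorem 1.2, take $D$ from Lemma 4.7. Compare with $g=\mathbf 1_K$ if $\gamma(K)\ge\epsilon$, and with $g=0$ otherwise.

For an unknown Gaussian, restrict to its affine support and estimate its mean and covariance from $N'=Cn^2N$ unlabeled points. Apply the affine map that normalizes the estimates. With probability at least $0.99$, the new mean and covariance differ from $0$ and $\mathrm{Id}$ by $O(n/\sqrt{N'})$ in Euclidean norm. The transformed Gaussian then has relative entropy $O(n^2/N')$ with respect to $\gamma$.

By Pinsker's inequality, the $N$ labeled examples are within total variation $0.01$ of an ideal sample when $C$ is large. The error of any classifier changes by at most $\epsilon$. Affine maps preserve convexity, logconcavity and degrees, so the results for $\gamma$ apply after rescaling $\epsilon$. ∎

### F. Proof of Proposition 1.4

Let $n$ be large, and let $q=\binom nd$. For $\xi\in\{\pm1\}^q$ put

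$$p_\xi(x)=q^{-1/2}\sum_{|S|=d}\xi_S\prod_{i\in S}x_i.$$

Consider the associated symmetric $d$-linear form. Hoeffding's inequality and a net argument bound it by $O_d(\sqrt{n/q})$ on all tuples of unit vectors, for at least half of the choices of $\xi$. For these choices, $\|\nabla^2p_\xi(x)\|=O_d(n^{-1/2})$ whenever $|x|\le2\sqrt n$. Hence, for a small constant $c=c(d)>0$, the set

$$K_\xi=\{x:\ |x|^2\le4n,\ \ |x|^2+c\sqrt n\,p_\xi(x)\le n\}$$

is convex. Greedily select $2^{\Omega(q)}$ of these $\xi$ with pairwise Hamming distance at least $q/4$. Any two of them satisfy $\|p_\xi-p_{\xi'}\|_2\ge1$.

Write $x=(1+t/\sqrt n)\,\omega$, where $\omega$ is uniform on the sphere of radius $\sqrt n$. The variable $t$ is independent of $\omega$ and converges in law to $N(0,1/2)$. Use homogeneity, Lemma 4.1(a), and the Paley–Zygmund and Markov inequalities. They show that, with probability $\Omega_d(1)$ over $\omega$, the values $p_\xi(\omega)$ and $p_{\xi'}(\omega)$ are $O_d(1)$ and differ by at least $1/2$.

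For such $\omega$ and bounded $t$, membership in $K_\xi$ reads

$$2t+c\,p_\xi(\omega)+O_d(n^{-1/2})\le0.$$

The two sets thus disagree on an interval of $t$ that has length at least $c/8$ and lies in a bounded range. So $\gamma(K_\xi\triangle K_{\xi'})\ge3\epsilon_d$ for some $\epsilon_d>0$.

A classifier with error at most $\epsilon_d$ now identifies $\xi$. The points carry no information about $\xi$, and each label carries at most one bit. By Fano's inequality, $\Omega(q)$ labels are needed. ∎

## V. Discussion

Under Gaussian inputs, the power of $n$ needed to learn a convex semialgebraic set is governed by the degree of its description. The number of constraints and the accuracy affect only a factor that is independent of $n$. Convexity enters the main argument in one place, Lemma 4.2, where it lets a moment of order $2j$ rule out a regular feature of degree $j$.

The factor $F$ is large, and we have not tried to optimize it. In particular, our results do not give time polynomial in $n$, $k$ and $1/\epsilon$ together, which [Vem10] asked for in the case of halfspaces. The guarantee also relies on a logconcave label probability and does not cover adversarial label noise.

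Two questions seem especially natural. Can the dependence on $1/\epsilon$ be made polynomial for a fixed number of ellipsoids, while keeping the exponent of $n$ absolute? And can the algorithm be made to return a convex set, ideally with a description as short as that of the target?
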